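# Minimum Block Width for Exact Representation of Piecewise Linear Maps by Residual Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU residual neural network computes a piecewise linear map. We study the block width needed to compute every such map exactly on compact sets, when depth and inner width are free. For input and output dimensions $d_x$ and $d_y$, we prove that block width $\max\{d_x,d_y\}+1$ always suffices. Only one block needs to be wide, and all the others can be invertible with inner width one. When $d_x=d_y\ge2$, the extra coordinate is necessary at every depth and inner width, although approximation does not need it. When $d_y\ge d_x+2$, the minimum block width is $d_y$. The main tool is an embedding into $\mathbb R^{d_x+2}$ after which all hat functions of a regular triangulation become networks with one hidden layer.

## 1. Introduction

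### 1.1. Motivation

A residual neural network (ResNet) has two widths. The block width is the dimension of the state passed between blocks, and the inner width is the number of neurons in a residual branch. Zhou et al. (2026) separated the two and proved that, with inner width one, the minimum block width for $L^p$ approximation is $\max\{d_x,d_y\}$. If the branches may be wide, the same block width gives uniform approximation, by the classical theorem for one hidden layer (Leshno et al., 1993).

An example in Section 4.3 of Zhou et al. (2026) does more than approximate. Three blocks of block width two reproduce a self-intersecting planar polygonal curve with no error, although no coordinate is left over to remember the input. Since the maps computed by ReLU networks are precisely the piecewise linear ones, this raises two questions:

- Does block width $\max\{d_x,d_y\}$ suffice to represent every piecewise linear map exactly, if the branches may be wide?
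- If not, how many additional coordinates does exactness cost?

A single wide block is not enough, because one hidden layer cannot produce a hat function in the plane. The usual remedy keeps the input and accumulates the output beside it, which takes $d_x+d_y$ coordinates. With fewer coordinates the input must be overwritten, and two inputs that have once been merged can never be separated again.

### 1.2. Related Work

Arora et al. (2018) proved that every piecewise linear function is a ReLU network, and Brunck et al. (2026) reduced the number of hidden layers to two. These results place no bound on the dimension of the data passed between layers. He et al. (2020) showed that one hidden layer cannot represent finite element hat functions in dimension at least two.

For narrow networks, Hanin (2019) represented scalar piecewise linear functions on a cube by multi-layer perceptrons (MLPs) of width $d_x+3$. Liu et al. (2024) represented scalar piecewise linear functions by ResNets with one neuron per block, an architecture whose $L^1$ universality goes back to Lin and Jegelka (2018). Vardi et al. (2022) and Stier (2026) converted wide networks exactly into narrow ones, with separate channels for the input and the output. To our knowledge, no bound below $d_x+d_y$ was available for the exact representation of all piecewise linear maps.

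Even for uniform approximation, networks that are narrow throughout can need that many coordinates. Chu and Weinkove (2026), extending Hwang (2023), proved that ReLU MLPs need width $d_x+d_y$ when $d_x\in\{2,3,4,7,8\}$ and $d_y\le d_x$.

### 1.3. Contributions of this Paper

Our results are listed below and compared with earlier ones in Table 1.

- Block width $\max\{d_x,d_y\}+1$ suffices for exact representation in all dimensions (Theorem 3). All blocks but one are invertible and have inner width one.
- For $d_x=d_y\ge2$, an explicit piecewise linear map cannot be represented with block width $d_x$ (Theorem 4). The minimum is therefore $d_x+1$.
- For $d_y\ge d_x+2$, the minimum is $d_y$ (Theorems 2 and 5).
- The hat functions of a regular triangulation in $\mathbb R^n$ are sums of ReLU neurons applied to one common embedding into $\mathbb R^{n+2}$ (Theorem 1).

**Table 1.** Minimum block width $w_{\min}$ of ReLU ResNets on compact sets.

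| Reference | Task | Inner width | Block width |
|---|---|---|---|
| Zhou et al. (2026) | $L^p$ approximation | $1$ | $w_{\min}=\max\{d_x,d_y\}$ |
| Zhou et al. (2026) | uniform approximation | $1$ | $w_{\min}\le\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$ |
| From Leshno et al. (1993) | uniform approximation | free | $w_{\min}=\max\{d_x,d_y\}$ |
| Theorem 3 | exact | $1$, except in one block | $w_{\min}\le\max\{d_x,d_y\}+1$ |
| Theorem 5 | exact, $d_x=d_y\ge2$ | free | $w_{\min}=d_x+1$ |
| Theorem 5 | exact, $d_y\ge d_x+2$ | free | $w_{\min}=d_y$ |

### 1.4. Organization

Section 2 fixes the notation. Section 3 constructs the homeomorphisms and hat functions from which the networks are assembled. Section 4 proves the upper and lower bounds, and Section 5 lists what remains open. Two auxiliary proofs are given in Section 6.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $n=d_x$, $m=d_y$ and $\sigma(t)=\max\{t,0\}$.

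- **Piecewise Linear Map.** A continuous map is *piecewise linear* (PL) if its domain is a union of finitely many closed convex polyhedra on each of which it is affine.
- **Shallow Map.** A map is *shallow* if it has the form $S(y)=Ay+c+\sum_{j=1}^q v_j\,\sigma(\ell_j(y))$, with vectors $v_j$ and affine functions $\ell_j$.

We use the following standard facts (Rourke and Sanderson, 1972). Compositions of PL maps and inverses of PL embeddings are PL. A function whose graph is a compact polyhedron is PL. A PL map on a compact polyhedron extends to a PL map on the whole space, and this extension is Lipschitz.

### 2.2. Preliminaries on Triangulations

Let $\mathcal K$ be a triangulation of a cube $\Delta\subset\mathbb R^n$. Put $\hat x=(x,1)$, and let $\hat\Delta=\{t\hat x: t\ge0,\ x\in\Delta\}$ be the cone over $\Delta$. Every $z\in\hat\Delta$ has a unique expression

$$z=\sum_v u_v(z)\,\hat v ,$$

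where $v$ runs over the vertices, $u_v(z)\ge0$, and the vertices with $u_v(z)>0$ belong to a common simplex. The function $x\mapsto u_v(\hat x)$ is the *hat function* of $v$. The last coordinate of $z$ is its *height*, $\operatorname{ht}(z)=\sum_v u_v(z)$. We write

$$z\preceq z'\quad\text{if}\quad u_v(z)\le u_v(z')\ \text{ for all } v .$$

**Definition 1 (Regular Triangulation).** The triangulation $\mathcal K$ is *regular* if there is a function $\phi:\Delta\to\mathbb R$, affine on each simplex, with the following property. For every $n$-simplex $C$, the affine function $\phi_C$ that agrees with $\phi$ on $C$ satisfies $\phi_C(v)<\phi(v)$ at all vertices $v\notin C$.

**Proposition 1 (Adapted Triangulations).** *Let $f:\Delta\to Y$ be a PL map between cubes $\Delta\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. There are a regular triangulation $\mathcal K$ of $\Delta$ and a triangulation $\mathcal L$ of $Y$ for which $f$ is simplicial.*

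*Proof.* See Appendix 6.1. ∎

### 2.3. Preliminaries of Residual Neural Networks

**Definition 2 (ResNet).** A *residual block* of block width $w$ and inner width $\bar w$ is a map

$$\mathbb R^w\ni y\longmapsto y+W_b\,\sigma(W_ay+B_a)+B_b\in\mathbb R^w ,$$

where $W_a$ has $\bar w$ rows. A *ResNet* of block width $w$ consists of an affine map $\mathbb R^n\to\mathbb R^w$, followed by finitely many blocks and an affine map $\mathbb R^w\to\mathbb R^m$.

Since $y=\sigma(y)-\sigma(-y)$, the blocks of arbitrary inner width are exactly the shallow maps $\mathbb R^w\to\mathbb R^w$.

**Definition 3 (Minimum Block Width).** Let $w^{\mathrm{ex}}_{\min}(n,m)$ be the least $w$ such that, for every PL map $f:\mathbb R^n\to\mathbb R^m$ and every compact $K\subset\mathbb R^n$, some ResNet of block width $w$ equals $f$ on $K$. The depth and the inner widths may depend on $f$ and $K$.

This number is the same for every non-affine PL activation, including LeakyReLU, ReLU6, Softshrink, HardSigmoid and HardTanh. Indeed, such an activation is a shallow function. Conversely, on a bounded interval, $\sigma$ is a constant plus a linear combination of two rescaled copies of it, one taken at a breakpoint and one inside a piece of nonzero slope.

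**Definition 4 (Tame Map).** A homeomorphism of $\mathbb R^w$ is *tame* if it is a composition of invertible affine maps and blocks

$$y\longmapsto y+v\,\sigma(\langle a,y\rangle+b),\qquad 1+\langle a,v\rangle>0. \tag{1}$$

The inverse of (1) is obtained by replacing $v$ with $-v/(1+\langle a,v\rangle)$, so tame maps form a group. An affine conjugate of (1) has the same form. Hence the affine factors of a tame map can all be collected at either end. If $T$ is tame, so is $T\times\mathrm{Id}$.

## 3. Representation Properties of Compositions of Residual Blocks

### 3.1. The Ability of Representing Homeomorphisms

In this subsection we give a criterion for a PL embedding to be the restriction of a tame map. Single coordinate transformations play the same role in the approximation results of Teshima et al. (2020) and Hwang (2023). We need an exact version.

**Proposition 2 (Single Coordinate Transformations).** *Every PL homeomorphism of $\mathbb R^w$ that changes only one coordinate is tame. In particular, the shear $(x,t)\mapsto(x,t+\psi(x))$ is tame for every PL function $\psi$.*

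*Proof.* See Appendix 6.2. ∎

**Proposition 3 (Segments of Embeddings).** *Let $P\subset\mathbb R^w$ be a compact polyhedron and $e:P\to\mathbb R^w$ a PL map. Suppose that $e_\mu=(1-\mu)\mathrm{Id}+\mu e$ is injective on $P$ for every $\mu\in[0,1]$. Then $e$ is the restriction of a tame map.*

*Proof.* First let $\eta:\mathbb R^w\to\mathbb R^w$ be PL with Lipschitz constant less than one. By the contraction principle, each map

$$h_j=\mathrm{Id}+(\eta_1,\dots,\eta_j,0,\dots,0),\qquad 0\le j\le w,$$

is a PL homeomorphism. The map $h_j\circ h_{j-1}^{-1}$ changes only the $j$-th coordinate. Thus $\mathrm{Id}+\eta$ is tame by Proposition 2.

Now fix $\mu$, and extend $(e-\mathrm{Id})\circ e_\mu^{-1}$ from $e_\mu(P)$ to a PL map $\xi$ on $\mathbb R^w$. Then

$$e_{\mu'}=\big(\mathrm{Id}+(\mu'-\mu)\xi\big)\circ e_\mu ,$$

and the first factor is tame when $\mu'$ is close to $\mu$. The orbit of $e_\mu$ under the group of tame maps is therefore locally constant in $\mu$. It is constant on $[0,1]$, and $e_0$ is the inclusion. ∎

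### 3.2. The Ability of Representing Hat Functions

We lift a regular triangulation to the graph of $\phi$, where a single neuron can cut off a small cap around a vertex. Sums of such caps have the same supports as the hat functions, but different values. We show that one homeomorphism corrects all of these values at once.

Let $\mathcal K$ be regular, with $N$ simplices of dimension $n$, and put $\lambda=N+1$. The letter $C$ always denotes an $n$-simplex in this subsection. Extend $\phi$ to $\hat\Delta$ by $\phi(t\hat x)=t\phi(x)$, and extend $\phi_C$ in the same way to a linear function on $\mathbb R^{n+1}$. For a vertex $v\in C$, let $u_{v,C}$ be the linear function that agrees with $u_v$ on the cone over $C$. Define linear functions on $\mathbb R^{n+1}\times\mathbb R$ by

$$\ell_{v,C}(z,t)=u_{v,C}(z)-M\big(t-\phi_C(z)\big).$$

The function $\ell_{v,C}(z,\phi(z))$ is linear on the cone over each simplex. It equals $1$ at $\hat v$ and $0$ at the other vertices of $C$. By regularity, we can fix $M$ so large that it is nonpositive at all remaining vertices, for every pair $(v,C)$. Hence, on $\hat\Delta$,

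$$\ell_{v,C}(z,\phi(z))=u_v(z)-\sum_{v'\notin C}a_{v,C,v'}\,u_{v'}(z),\qquad a_{v,C,v'}\ge0. \tag{2}$$

Set

$$s_v(z)=\sum_{C\ni v}\sigma\big(\ell_{v,C}(z,\phi(z))\big),\qquad \Theta(z)=\sum_v s_v(z)\,\hat v .$$

By (2), every term of $s_v(z)$ lies between $0$ and $u_v(z)$. If $u_v(z)>0$, then $z$ lies in the cone over some $C\ni v$, and that term equals $u_v(z)$. In particular, $s_v(z)>0$ exactly when $u_v(z)>0$. It follows that

$$u_v(\Theta(z))=s_v(z),\qquad z\preceq\Theta(z)\preceq\lambda z. \tag{3}$$

The next proof uses the comparison argument familiar from M-functions and from gross substitutes in economics (Rheinboldt, 1970; Berry et al., 2013).

**Proposition 4 (Inverse Monotonicity).** *The map $\Theta$ is a PL homeomorphism of $\hat\Delta$, and $\Theta(z)\preceq\Theta(z')$ implies $z\preceq z'$. On the pyramid $P=\{z\in\hat\Delta:\operatorname{ht}(z)\le1\}$, it agrees with a tame map of $\mathbb R^{n+1}$.*

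*Proof.* For $\mu\in[0,1]$, put $\Theta_\mu=(1-\mu)\mathrm{Id}+\mu\Theta$ and $s^\mu_v=(1-\mu)u_v+\mu s_v$. Then $s_v^\mu$ is positively homogeneous, and (3) holds for $\Theta_\mu$ and $s_v^\mu$.

Suppose that $\Theta_\mu(z)\preceq\Theta_\mu(z')$ and $z\ne0$. By (3), $u_v(z)>0$ implies $u_v(z')>0$. Let

$$c=\max\{u_v(z)/u_v(z'):u_v(z)>0\},$$

and let $v$ attain the maximum. Then $z\preceq cz'$, with equality in the coordinate $u_v$. In (2), all other coordinates have nonpositive coefficients. Therefore

$$s^\mu_v(z)\ \ge\ s^\mu_v(cz')\ =\ c\,s^\mu_v(z')\ \ge\ c\,s^\mu_v(z).$$

Since $s_v^\mu(z)>0$, we get $c\le1$, and so $z\preceq z'$. This conclusion is trivial for $z=0$. In particular, every $\Theta_\mu$ is injective, and Proposition 3 applies on $P$.

It remains to prove surjectivity. Let $O$ be the relative interior of the cone over any simplex of $\mathcal K$. By (3), $\Theta$ restricts to a proper map $O\to O$, so its image is closed in $O$. The image is also open, by invariance of domain. Hence $\Theta(O)=O$. ∎

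**Theorem 1 (Hat Functions from One Hidden Layer).** *For every regular triangulation of a cube $\Delta\subset\mathbb R^n$, there is a tame map $T$ of $\mathbb R^{n+2}$ such that the embedding $E(x)=T(x,1,0)$ satisfies*

$$u_v(\hat x)=\sum_{C\ni v}\sigma\big(\ell_{v,C}(E(x))\big)$$

*for every vertex $v$ and every $x\in\Delta$.*

*Proof.* Let $z=\Theta^{-1}(\hat x)$ and $E(x)=(z,\phi(z))$. By (3), we have $s_v(z)=u_v(\hat x)$, which is the required identity. Also $z\preceq\hat x$, so $z\in P$. The two steps

$$(\hat x,0)\longmapsto(z,0)\longmapsto(z,\phi(z))$$

are therefore restrictions of tame maps, by Propositions 4 and 2. ∎

As in the superposition theorem of Kolmogorov (1957), the inner map does not depend on the function being represented. Here it depends only on the triangulation.

## 4. Minimum Block Width of ResNet

### 4.1. Upper Bounds for Exact Representation

A state with fewer than $w$ coordinates is always understood to be padded with zeros.

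**Theorem 2 (Upper Bound for Large Output Dimension).** *On a compact set, every PL map $f:\mathbb R^n\to\mathbb R^m$ equals a ResNet of block width $w=\max\{n+2,m\}$ in which all blocks but one have the form (1).*

*Proof.* Enlarge the compact set to a cube $\Delta$, and take $\mathcal K$ from Proposition 1. By Theorem 1,

$$f(x)=\sum_v u_v(\hat x)f(v)=\sum_C\sum_{v\in C}f(v)\,\sigma\big(\ell_{v,C}(E(x))\big).$$

The affine factor of $T$ is absorbed into the input layer. The displayed sum is a shallow map of $E(x)$, so it is one further block. ∎

This construction spends one coordinate on $\phi(z)$ and another on the height of $z$. To save the second, we would like to rescale $z$ to height one and undo the rescaling in the target. Ordinary rescaling is a product of two variables and is not PL. We replace it with a PL map that commutes with simplicial maps. It comes from the standard triangulation of a prism.

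Order the vertices of a triangulation $\mathcal K$ of $\Delta$ as $v_1,\dots,v_q$. For $x\in\Delta$ and $t\in[0,1]$, put

$$U_j(x)=\sum_{i\le j}u_{v_i}(\hat x),\qquad b_{v_j}(x,t)=\min\{U_j(x),t\}-\min\{U_{j-1}(x),t\}.$$

As $t$ runs from $0$ to $1$, the number $b_v(x,t)$ increases weakly from $0$ to $u_v(\hat x)$. Moreover, $\sum_v b_v(x,t)=t$. For $\lambda>1$, define the *prism map*

$$\Pi_{\mathcal K}(x,t)=\sum_v\big(u_v(\hat x)+(\lambda-1)b_v(x,t)\big)\hat v\ \in\hat\Delta .$$

**Proposition 5 (Properties of the Prism Map).**

(a) *We have $\Pi_{\mathcal K}(x,0)=\hat x$ and $\Pi_{\mathcal K}(x,1)=\lambda\hat x$. If $t<t'$, then $\Pi_{\mathcal K}(x,t)\preceq\Pi_{\mathcal K}(x,t')$, and these two points differ.*

(b) *The map $\Pi_{\mathcal K}$ is the restriction of a tame map of $\mathbb R^{n+1}$.*

(c) *Let $f:\mathcal K\to\mathcal L$ be simplicial and weakly order-preserving on vertices. Put $\hat f(z)=\sum_v u_v(z)\,(f(v),1)$. If both prism maps use the same $\lambda$, then*

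$$\hat f\big(\Pi_{\mathcal K}(x,t)\big)=\Pi_{\mathcal L}(f(x),t).$$

*Proof.* Part (a) follows from the stated properties of $b_v$.

For (b), consider the maps

$$e_\kappa(x,t)=\Big(x+\kappa\sum_v b_v(x,t)\,v,\ t\Big),\qquad 0\le\kappa\le\lambda-1 .$$

The value $e_\kappa(x,t)$ determines $t$ and the point

$$\Big(x+\kappa\sum_v b_v\,v,\ 1+\kappa t\Big)=\sum_v\big(u_v(\hat x)+\kappa b_v\big)\hat v .$$

The nonzero coefficients on the right belong to one simplex, so the point determines them. Their partial sums are $U_j+\kappa\min\{U_j,t\}$. This expression is strictly increasing in $U_j$, so all $U_j$, and hence $x$, are determined. Thus every $e_\kappa$ is injective. By Proposition 3, $e_{\lambda-1}$ extends to a tame map. Composing with the affine change $t\mapsto1+(\lambda-1)t$ gives $\Pi_{\mathcal K}$.

For (c), let $a$ be a vertex of $\mathcal L$. Its hat function takes the value $\sum_{f(v)=a}u_v(\hat x)$ at $f(x)$. The vertices with $f(v)=a$ are consecutive, so their terms $b_v$ telescope:

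$$\sum_{f(v)=a}b_v(x,t)=b_a(f(x),t).$$

Collecting the coefficient of each $\hat a$ proves the identity. ∎

**Theorem 3 (Upper Bound of Minimum Block Width).** *On a compact set, every PL map $f:\mathbb R^n\to\mathbb R^m$ equals a ResNet of block width $w=\max\{n,m\}+1$ in which all blocks but one have the form (1).*

*Proof.* Enlarge the compact set to a cube $\Delta$, and choose a cube $Y\supset f(\Delta)$. Take $\mathcal K$ and $\mathcal L$ from Proposition 1. Order the vertices of $\mathcal L$ arbitrarily, and order those of $\mathcal K$ so that $f$ is weakly order-preserving. Let $\Theta$, $\ell_{v,C}$ and $\lambda$ be as in Section 3.2.

*Choice of the scale.* Consider the PL function

$$H(x,t)=\operatorname{ht}\big(\Theta^{-1}(\Pi_{\mathcal K}(x,t))\big)$$

on $\Delta\times[0,1]$. By Propositions 4 and 5(a), it is strictly increasing in $t$. By (3), the equation $\Theta(z)=\hat x$ gives $z\preceq\hat x$, and the equation $\Theta(z)=\lambda\hat x$ gives $\hat x\preceq z$. Thus

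$$H(x,0)\le1\le H(x,1).$$

There is therefore a unique $\tau(x)\in[0,1]$ with $H(x,\tau(x))=1$. The graph of $\tau$ is the compact polyhedron $H^{-1}(1)$, so $\tau$ is PL. By the choice of $\tau$,

$$\Theta^{-1}\big(\Pi_{\mathcal K}(x,\tau(x))\big)=(y,1)=\hat y\in P$$

for some $y=y(x)\in\Delta$.

*The first blocks.* In $\mathbb R^{n+1}$, apply the four maps

$$(x,0)\longmapsto(x,\tau(x))\longmapsto\Pi_{\mathcal K}(x,\tau(x))\longmapsto(y,1)\longmapsto(y,\phi(y)).$$

The first and last are shears. The second and third are restrictions of tame maps by Propositions 5(b) and 4. Hence the whole composition is the restriction of a tame map.

*The wide block.* Define a shallow map $S:\mathbb R^{n+1}\to\mathbb R^{m+1}$ by

$$S(y,t)=\sum_C\sum_{v\in C}(f(v),1)\,\sigma\big(\ell_{v,C}(\hat y,t)\big).$$

By (3) and Proposition 5(c),

$$S(y,\phi(y))=\hat f(\Theta(\hat y))=\hat f\big(\Pi_{\mathcal K}(x,\tau(x))\big)=\Pi_{\mathcal L}\big(f(x),\tau(x)\big).$$

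*The last blocks.* By Proposition 5(b), a tame map of $\mathbb R^{m+1}$ inverts $\Pi_{\mathcal L}$ and produces $(f(x),\tau(x))$. The output layer discards the last coordinate.

Every state has at most $w$ coordinates. The affine factors of the two tame maps are absorbed into the input and output layers. ∎

In Theorems 2 and 3, the wide block has inner width at most $(n+1)N+2w$. There is one neuron for each pair $v\in C$, and $2w$ neurons cancel the skip connection.

### 4.2. Lower Bound for Exact Representation

The lower bound starts from a local form of the fact that a nonzero shallow function of at least two variables cannot have compact support (cf. He et al., 2020).

**Proposition 6 (Vanishing near the Boundary).** *Let $n\ge2$, let $U\subset\mathbb R^n$ be bounded, connected and open, and let $Z\subset U$ be compact. A shallow function $g:\mathbb R^n\to\mathbb R$ that vanishes on $U\setminus Z$ vanishes on $U$.*

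*Proof.* Write $g$ as an affine function plus $\sum_i c_i|\ell_i|$, with $c_i\ne0$ and distinct hyperplanes $\{\ell_i=0\}$. Then $g$ fails to be differentiable on a dense subset of each hyperplane, so none of them meets $U\setminus Z$.

A hyperplane is connected and unbounded, so if it met $U$ it would also meet $U\setminus Z$. Hence $g$ is affine on $U$. It vanishes on the nonempty open set $U\setminus Z$, and so on all of $U$. ∎

**Theorem 4 (Lower Bound of Minimum Block Width).** *For every $n\ge2$, there is a PL map $f:\mathbb R^n\to\mathbb R^n$ that agrees on $K=[-2,2]^n$ with no ResNet of block width $n$, whatever its depth and inner width.*

*Proof.* Choose a polygonal path $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=0$ such that $\gamma((0,1])$ lies in $(0,1)^n$ and contains the boundary of a triangle. With $\mathbf 1=(1,\dots,1)$, define

$$f(x)=\sigma(x-\mathbf 1)-\sigma(-x-\mathbf 1)+\gamma\big(\sigma(1-\|x\|_\infty)\big).$$

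Put $Q=(-1,1)^n$ and $V=(1,2)^n$. The following properties are immediate:

- $f(x)=\gamma(1-\|x\|_\infty)$ on $Q$, and $f(x)=x-\mathbf 1$ on $V$.
- $f^{-1}((0,1)^n)=Q\cup V$.
- $\|f\|_\infty<1$ on $\operatorname{int}K$, and $\|f\|_\infty=1$ on $\partial K$.

Suppose that $f=S_L\circ\dots\circ S_1$ on $K$, with shallow maps $S_i:\mathbb R^n\to\mathbb R^n$. The two affine layers are counted among the $S_i$. Let $G_i=S_i\circ\dots\circ S_1$ and $G_0=\mathrm{Id}$. For $x,x'\in K$,

$$G_i(x)=G_i(x')\quad\Longrightarrow\quad f(x)=f(x'). \tag{4}$$

*One layer merges all of $Q$ into $V$.* By (4), $G_i$ is injective on $V$, so $G_i(V)$ is open by invariance of domain. Again by (4),

$$A_i:=\{x\in Q:G_i(x)\in G_i(V)\}=\{x\in Q:G_i(x)=G_i(f(x)+\mathbf 1)\}.$$

The first description shows that $A_i$ is open in $Q$, and the second that it is closed in $Q$. Thus each $A_i$ is empty or equal to $Q$. Since $A_0=\emptyset$ and $A_L=Q$, there is $j$ with $A_{j-1}=\emptyset$ and $A_j=Q$. Write $G=G_{j-1}$ and $U=G(Q)$. By (4), $U$ is disjoint from the compact set $G(K\setminus Q)$.

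*The set $U$ is open.* By (4), the connected set $G(\operatorname{int}K)$ misses $G(\partial K)$. The Brouwer degree $\deg(G,\operatorname{int}K,\cdot)$ is therefore constant on it. A point of $G(V)$ has just one preimage in $K$, near which $G$ is injective, so this degree is $\pm1$. Consequently, every point of $U$ has a neighborhood contained in $G(K)$. A small such neighborhood misses $G(K\setminus Q)$, and so lies in $U$.

*The layer $S_j$ cannot be shallow.* Consider the PL path $c(r)=G_j(\gamma(r)+\mathbf 1)$ on $[0,1]$. Since $A_j=Q$,

$$S_j(G(x))=c(1-\|x\|_\infty)\qquad(x\in Q).$$

For small $\varepsilon>0$, the set $c([0,\varepsilon])$ lies in a straight line $\Lambda$. Let $Z=G(\{\|x\|_\infty\le1-\varepsilon\})$, a compact subset of $U$. Then $S_j(U\setminus Z)\subset\Lambda$.

Apply Proposition 6 to $k\circ S_j$, for each affine function $k$ that vanishes on $\Lambda$. This gives $c((0,1])=S_j(U)\subset\Lambda$. But $G_j$ is injective on $V$, so $c((0,1])$ contains a simple closed curve. This is a contradiction. ∎

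Combining the upper and lower bounds gives the main result.

**Theorem 5 (Minimum Block Width for Exact Representation).** *For all $d_x,d_y\ge1$,*

$$\max\{d_x,d_y\}\ \le\ w^{\mathrm{ex}}_{\min}(d_x,d_y)\ \le\ \max\{d_x,d_y\}+1 .$$

*Moreover,*

$$w^{\mathrm{ex}}_{\min}(d_x,d_y)=\begin{cases}d_x+1,& d_x=d_y\ge2,\\ d_y,& d_y\ge d_x+2\ \text{ or }\ d_x=1.\end{cases}$$

*Proof.* The general lower bound is the dimension argument of Zhou et al. (2026). A network of block width less than $d_x$ is constant in some direction, and one of block width less than $d_y$ has its image in a hyperplane. Some PL maps on a cube have neither property.

For $d_x=1$, every PL map is shallow, so one block of block width $d_y$ suffices. The remaining assertions follow from Theorems 2, 3 and 4. ∎

### 4.3. Difference between ResNets and MLPs for Exact Representation

On a compact set, a ResNet of block width $w$ and inner width $\bar w$ is a ReLU MLP of width $w+\bar w$. The state is carried by $w$ neurons with large positive biases. PL maps are dense in the continuous maps, so the theorem of Chu and Weinkove (2026) quoted in Section 1.2 also applies to exact representation.

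For $d_x=d_y=8$, for example, an MLP needs width at least $16$. A ResNet with inner width one throughout needs block width at least $15$. Allowing a single wide block lowers the block width to $9$, and further wide blocks do not lower it again.

Theorem 5 can also be read as a statement about the rank of an MLP. Suppose that every weight matrix has rank at most $r$, and factor it as $W_i=A_iB_i$ through $\mathbb R^r$. Between two affine maps, the network is then a composition of the shallow maps $y\mapsto B_{i+1}\sigma(A_iy+b_i)$ of $\mathbb R^r$. Conversely, every ResNet of block width $r$ is such an MLP. Hence weight matrices of rank $\max\{d_x,d_y\}+1$ suffice to compute every PL map on a compact set, while rank $d_x$ does not suffice when $d_x=d_y\ge2$.

## 5. Discussion

With free inner width, exact representation costs at most one more coordinate than approximation. It costs exactly one when $d_x=d_y\ge2$. For $d_y<d_x$, and for $d_y=d_x+1\ge3$, Theorem 5 leaves two possible values, and we do not decide between them. The proof of Theorem 4 uses an open set on which the target map is injective, so it does not extend directly to $d_y<d_x$.

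The size of the wide block is linear in the size of the triangulation. The number of one-neuron blocks comes from the connectedness argument in Proposition 3, and we have not bounded it. It would be interesting to know whether block width $\max\{d_x,d_y\}+1$ can be achieved at a depth depending only on the dimensions, if every block may be wide.

## 6. Appendices

### 6.1. Proof of Proposition 1

We follow the standard construction that makes a PL map simplicial (Rourke and Sanderson, 1972, Chapter 2), and keep track of regularity. A polyhedral subdivision is called regular if its top-dimensional cells are the maximal domains of linearity of a convex PL function. For triangulations this is Definition 1.

Choose affine functions $h_i$ whose zero sets cut $\Delta$ into a cell complex $\mathcal C$, with $f$ affine on each cell. Choose affine functions $k_j$ whose zero sets cut $Y$ into a cell complex $\mathcal D$, such that the image of every cell of $\mathcal C$ is a union of cells of $\mathcal D$.

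The nonempty sets $C\cap f^{-1}(D)$, with $C\in\mathcal C$ and $D\in\mathcal D$, form a cell complex $\mathcal C'$. The image of such a cell is $f(C)\cap D$. This is a convex union of faces of $D$, and hence a cell of $\mathcal D$.

The function $\sum_i|h_i|$ is convex and bends across every interior wall of $\mathcal C$. The function $\sum_j|k_j\circ f|$ is continuous, is convex on each cell of $\mathcal C$, and bends across the new walls. For small $\varepsilon>0$, the function

$$\sum_i|h_i|+\varepsilon\sum_j|k_j\circ f|$$

therefore shows that $\mathcal C'$ is regular.

Choose a center in the relative interior of each cell of $\mathcal D$. In the relative interior of each cell of $\mathcal C'$, choose a center that $f$ maps to the center of its image. This is possible because an affine surjection of polytopes maps relative interior onto relative interior.

Let $\mathcal K$ and $\mathcal L$ be the derived subdivisions with these centers. A chain of cells maps to a chain of cells, possibly with repetitions, so $f$ is simplicial. Finally, $\mathcal K$ arises from $\mathcal C'$ by successive stellar subdivisions, and each of these preserves regularity. Indeed, one lowers the convex function slightly at the new vertex and takes the lower convex envelope (De Loera et al., 2010). ∎

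### 6.2. Proof of Proposition 2

We use induction on $w$. After a permutation of coordinates and possibly a reflection, the map is $(x,t)\mapsto(x,g(x,t))$, with $g$ strictly increasing in $t$.

*Shears.* For $w=1$, a shear is a translation. For $w\ge2$, let $\psi:\mathbb R^{w-1}\to\mathbb R$ be PL, and let $c$ exceed its Lipschitz constant. By the induction hypothesis, the homeomorphism

$$T(x)=(x_1,\dots,x_{w-2},\ \psi(x)+cx_{w-1})$$

is tame. Conjugating the linear shear $(x,t)\mapsto(x,t+x_{w-1})$ by $T\times\mathrm{Id}$ gives the shear by $\psi(x)+cx_{w-1}$. A further linear shear removes the term $cx_{w-1}$.

*The general case.* Take a finite hyperplane arrangement on whose chambers $g$ is affine. The hyperplanes not parallel to the $t$-axis are the graphs of affine functions $k_1,\dots,k_p$. For $J\subset\{1,\dots,p\}$, let

$$O_J=\{(x,t):\ t>k_l(x)\text{ for }l\in J,\quad t<k_l(x)\text{ for }l\notin J\}.$$

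Two affine pieces of $g$ that meet along a wall parallel to the $t$-axis have the same slope in $t$. Thus $\partial_tg$ is a positive constant on each nonempty convex set $O_J$.

List all subsets as $J_0=\emptyset,J_1,\dots,J_q$, in order of nondecreasing size. Let $c_j$ be the slope on $O_{J_j}$, with $c_j=1$ if that set is empty. Define

$$\psi_i=\min_{j\ge i}\ \max_{l\in J_j}k_l,\qquad 1\le i\le q .$$

Then $\psi_1\le\dots\le\psi_q$. At a point of $O_{J_j}$, the inequality $t>\psi_i(x)$ holds exactly when $J_{j'}\subset J_j$ for some $j'\ge i$, that is, exactly when $j\ge i$. Otherwise $t<\psi_i(x)$.

The map

$$\beta_i(x,t)=\Big(x,\ t+\Big(\frac{c_i}{c_{i-1}}-1\Big)\sigma\big(t-\psi_i(x)\big)\Big)$$

is conjugate by a shear to a block of the form (1), so it is tame. It fixes $\{t\le\psi_i\}$ pointwise and preserves $\{t>\psi_i\}$. Hence the last coordinate $b(x,t)$ of $\beta_1\circ\dots\circ\beta_q$ has slope

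$$\prod_{i\le j}\frac{c_i}{c_{i-1}}=\frac{c_j}{c_0}$$

in $t$ on $O_{J_j}$. It follows that $g-c_0b$ does not depend on $t$. The given map is therefore $\beta_1\circ\dots\circ\beta_q$, followed by a scaling and a shear. ∎
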